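\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\Lr}{\mathbb{L}^n(A)}
\newcommand{\Lu}{\mathbb{L}^n(A\cup\{a_0\})}

\title{The number of moves in obviously strategy-proof assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An assignment rule is simply strategy-proof \citep{mandal} if it has an obviously strategy-proof (OSP) implementation that calls each agent to play at most once. We ask how many calls are needed when one is not enough. Two suffice for every OSP-implementable fixed priority top trading cycles rule, with or without outside options. No constant suffices for Pareto efficient rules. For $n\geq 2$ agents and $m\geq 4$ objects, let $\beta=(1-2^{2-n})m+2$. We construct a Pareto efficient and OSP-implementable rule for which every OSP implementation calls some agent at least $\min\{m,\lfloor\beta\rfloor\}$ times along some path. In the model without outside options this is optimal up to rounding: every such rule can be implemented with at most $\min\{m,\lceil\beta\rceil\}$ calls per agent.
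\end{abstract}

\section{Introduction}\label{sec:intro}

We study the \textit{assignment problem}, in which $m$ indivisible objects are distributed among $n$ agents without money and nobody receives more than one object. An assignment rule chooses an allocation from the agents' strict preferences. Among the best known are the \textit{fixed priority top trading cycles (FPTTC) rules} \citep{papai}, under which agents acquire objects through priorities and then trade them. These rules are strategy-proof, Pareto efficient, and non-bossy.

\textit{Obvious strategy-proofness (OSP)} \citep{li} asks that the incentive to tell the truth be visible without contingent reasoning. Each time an agent moves, the worst outcome of a truthful answer must be no worse than the best outcome of any other answer. To meet this requirement, a designer typically elicits preferences a little at a time. An agent may have to turn down a sure object, wait, and be asked again. This has a cost. In the experiment of \citet{bo}, truthful play in an OSP version of top trading cycles is much more frequent when it does not require such a pass.

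\citet{mandal} calls a rule \textit{simply strategy-proof} if it has an OSP implementation in which no agent is called to play twice. He finds that very few FPTTC rules qualify. With outside options they are the serial dictatorships. Without outside options they are the \textit{weak serial dictatorships}, in which one agent owns all remaining objects whenever more than two remain.

\subsection{Our motivation and contribution}

\citet{mandal} characterizes the FPTTC rules that are OSP-implementable with one call per agent, and those that are OSP-implementable with any number of calls. This suggests a quantitative question: \textit{How many calls per agent must a designer allow in order to implement all the OSP-implementable rules in a given class?} We define the \textit{call number} of a rule as the least $k$ such that some OSP implementation calls each agent at most $k$ times.

For FPTTC rules one might expect a long hierarchy. \citet{thomas} shows that two calls suffice for OSP-implementable deferred acceptance rules, in markets with equally many agents and objects and no outside options. He contrasts this with the mechanisms of \citet{troyan} for top trading cycles, which may return to an agent many times as her endowment grows. We first show that these repeated calls can be avoided. Every OSP-implementable FPTTC rule has call number at most two. Without outside options, so does every OSP-implementable rule that is Pareto efficient and non-bossy (Theorem \ref{thm:two}).

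Our main results determine what happens under Pareto efficiency alone. Let $n\geq2$, $m\geq4$, and
\[
\beta(n,m)=\Big(1-\frac{1}{2^{\,n-2}}\Big)m+2 .
\]
In both models we construct a Pareto efficient and OSP-implementable rule with call number at least $\min\{m,\lfloor\beta\rfloor\}$ (Theorem \ref{thm:lower}). In the model without outside options, we show that no such rule has call number above $\min\{m,\lceil\beta\rceil\}$ (Theorem \ref{thm:upper}). The two bounds coincide when $2^{n-2}$ divides $m$, and otherwise leave a gap of at most one call.

Thus, without outside options, the worst case is two calls with two agents, about $m/2$ with three, and about $3m/4$ with four. Each further agent halves the distance to $m$. With $1+\lceil\log_2 m\rceil$ agents, an efficient rule can require as many calls to a single agent as there are objects, which is the most that any OSP-implementable rule requires.

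Finally, non-bossiness alone does not bound the call number either. Without outside options, a non-bossy and OSP-implementable rule for three agents can have call number at least $\lfloor m/6\rfloor$ (Proposition \ref{prop:nonbossy}).

\subsection{Additional related literature}

The closest structural results are due to \citet{bg} and \citet{pt23,pt24}. \citet{bg} describe the Pareto efficient and OSP-implementable rules as \textit{sequential barter with lurkers}. \citet{pt23} reduce OSP mechanisms without transfers to \textit{millipede games}, in which an agent either clinches an outcome or takes a single passing action. We take from these papers the clinch-or-pass form, the notion of a lurker, and the insight that at most two other agents negotiate at a time. The idea of always asking the most informative obvious question appears in \citet{bg} and \citet{gl}. We prove the versions of these facts that we need. Our contribution is the bounds on the number of calls, together with the constructions and the counting argument behind them.

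\citet{pt23} also separate mechanisms by the number of her own future moves that an agent must plan for. Their examples imply that no constant number of calls suffices in general environments. Our results concern efficient assignment, and give the dependence on $n$ and $m$.

The OSP-implementable FPTTC rules are studied by \citet{troyan}, \citet{mra,mrb}, and \citet{mandal}. The two-agent trading procedure that we use as a building block is that of \citet{ag}.

\subsection{Organization of the paper}

Section \ref{sec:prelim} sets up the model and defines the call number. Section \ref{sec:fpttc} treats FPTTC rules. Section \ref{sec:efficient} presents the lower and upper bounds for Pareto efficient rules, and Section \ref{sec:nonbossy} treats non-bossy rules. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notions and notations}

There is a set $N=\{1,\ldots,n\}$ of agents, a set $A$ of $m$ objects, and an outside option $a_0$. An \textbf{\textit{allocation}} gives each agent an element of $A\cup\{a_0\}$ and gives no object to two agents. A \textbf{\textit{preference}} is a strict linear order $P$ on $A\cup\{a_0\}$. We write $\tau(P,Z)$ for the best element of $Z$ under $P$, with $\tau(P,\emptyset)=a_0$. The symbol $y\,z\ldots$ stands for any preference that ranks $y$ first and $z$ second.

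\subsection{Types of domains}

Following \citet{mandal}, we consider two domains of preference profiles. The \textbf{\textit{unrestricted domain}} $\Lu$ contains all profiles. It is the model with outside options. The \textbf{\textit{restricted domain}} $\Lr$ contains the profiles at which everyone ranks $a_0$ last. It is the model without outside options.

\subsection{Assignment rules and their properties}

An \textbf{\textit{assignment rule}} $f$ maps each profile $P_N$ of the domain to an allocation. It is \textbf{\textit{Pareto efficient}} if, at every $P_N$, no other allocation is weakly preferred to $f(P_N)$ by all agents. It is \textbf{\textit{non-bossy}} if $f_i(P_i',P_{-i})=f_i(P_N)$ implies $f(P_i',P_{-i})=f(P_N)$.

A \textbf{\textit{mechanism}} is a finite rooted tree with an allocation at each leaf. At every other node one agent is \textit{called}, and the outgoing edges partition the set of her preferences that are consistent with her earlier answers. Two preferences \textit{diverge} at the node if they belong to different edges. Each profile \textit{passes through} the nodes of one path from the root to a leaf. The mechanism \textit{implements} $f$ if the leaf reached by $P_N$ always carries $f(P_N)$.

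A mechanism implementing $f$ is \textbf{\textit{OSP}} if the following holds. Whenever $P_N$ and $P_N'$ pass through a node at which $P_i$ and $P_i'$ diverge, $P_i$ ranks $f_i(P_N)$ weakly above $f_i(P'_N)$. A rule with such a mechanism is \textbf{\textit{OSP-implementable}}. Every such rule is strategy-proof.

\begin{definition}
The \textbf{\textit{call number}} $\kappa(f)$ of an OSP-implementable rule $f$ is the least $k$ such that some OSP mechanism implementing $f$ calls each agent at most $k$ times along every path.
\end{definition}

Hence $f$ is simply strategy-proof exactly when $\kappa(f)\leq1$.

Our constructions use two kinds of calls. When an agent \textbf{\textit{picks}}, she names and receives her favorite among the unassigned objects and $a_0$. When she is \textbf{\textit{offered $Z$ out of $V$}}, where $Z\subseteq V\subseteq A$, she is asked whether her favorite element of $V\cup\{a_0\}$ lies in $Z\cup\{a_0\}$. If it does, she \textit{accepts}: she names that element and receives it. Otherwise she \textit{passes}. The offer is \textit{honored} if, after passing, she always ends with an element of $V\cup\{a_0\}$ that she weakly prefers to every element of $Z\cup\{a_0\}$.

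\begin{remark}\label{rem:honored}
A mechanism that consists of picks and honored offers is OSP. Indeed, an agent who names an element receives the best outcome she can reach from that node, and an agent who passes does at least as well as she would with any other answer.
\end{remark}

\section{Call numbers of FPTTC rules}\label{sec:fpttc}

In an \textbf{\textit{FPTTC rule}}, each object has a fixed priority order over the agents, and is owned at each step by its highest-ranked remaining agent. Each remaining agent points to the owner of her favorite remaining object, or to herself if she prefers $a_0$. The agents in cycles receive their favorites and leave. \textit{Hierarchical exchange rules} generalize this procedure. The owner of an object may depend on the assignments made so far, and she keeps it as long as both remain. For all these rules, the outcome is unchanged if cycles are removed one at a time in any order \citep{papai,pu}.

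Such a rule satisfies \textbf{\textit{dual ownership}} if there are at most two owners at every step and every profile of the domain. We use the following known results.

\begin{enumerate}[(K1)]
\item On either domain, an FPTTC rule is OSP-implementable if and only if it satisfies dual ownership \citep{mra,mrb}. On $\Lu$, this means that there are no three agents and three objects such that each agent has priority over the other two at one of the objects \citep[Theorem 4.3]{mandal}.
\item On $\Lr$, every OSP-implementable, Pareto efficient, and non-bossy rule is a hierarchical exchange rule satisfying dual ownership \citep{mra}.
\item An FPTTC rule is simply strategy-proof on $\Lr$ if and only if it is a weak serial dictatorship, and on $\Lu$ if and only if it is a serial dictatorship \citep[Corollary 6.1]{mandal}.
\end{enumerate}

\begin{theorem}\label{thm:two}
Let $f$ be OSP-implementable. Then $\kappa(f)\leq 2$ in each of the following cases:
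\begin{enumerate}[(a)]
\item $f$ is an FPTTC rule on $\Lr$ or on $\Lu$;
\item $f$ is a Pareto efficient and non-bossy rule on $\Lr$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:two} contains the proof. The idea is that, when there are two owners, the designer always approaches one who has not yet been called. An owner who has passed is left alone until she can pick. Together with (K3), Theorem \ref{thm:two} shows that every OSP-implementable FPTTC rule outside the classes identified by \citet{mandal} has call number exactly two.

\section{Call numbers of Pareto efficient rules}\label{sec:efficient}

Throughout this section, $\beta=\beta(n,m)=(1-2^{2-n})m+2$. Note that
\[
\lfloor\beta\rfloor=m+1-\Big\lfloor\frac{m-1}{2^{n-2}}\Big\rfloor
\qquad\text{and}\qquad
\lceil\beta\rceil=m+2-\Big\lfloor\frac{m}{2^{n-2}}\Big\rfloor .
\]

\subsection{A lower bound on both domains}\label{sec:construction}

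We first illustrate the construction in a small market.

\begin{example}
Let $N=\{1,2,3\}$ and $A=\{a,b,c,x\}$. As long as everyone passes, the designer proceeds as follows.
\begin{enumerate}[(1),nosep]
\item She offers $\{a\}$ out of $A$ to agent 1.
\item She offers $\{b\}$ out of $A$ to agent 2.
\item She offers $\{a,c\}$ out of $A$ to agent 1.
\item She offers $\{a,b,c\}$ out of $A$ to agent 2.
\item She offers $\{a,c\}$ out of $\{a,b,c\}$ to agent 1.
\item She lets agents 3, 2, and 1 pick, in this order.
\end{enumerate}
If one of the first three offers is accepted, the other agent in $\{1,2\}$ keeps her claim to the objects she has been offered, but agent 3 has first choice of the rest. So agent 2 cannot be promised $b$ before agent 1 has passed on $a$, and agent 1 cannot be promised $c$ before agent 2 has passed on $b$.

A pass at (4) reveals that agent 2 wants $x$, and she receives it if agent 1 accepts at (5). Hence agent 3 cannot be promised $x$ until agent 1 has been asked again. If agent 3 then takes $x$ and agent 2 takes $b$, agent 1 must be called a fourth time to choose between $a$ and $c$.
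\hfill$\Diamond$
\end{example}

We now give the general construction. Suppose $n\geq3$, $m\geq4$, and $2^{n-2}\leq m-1$. The mechanism maintains a set $V$ of unreserved objects, initially $A$, and a set $C\subseteq V$, initially $\{c_0\}$ for a fixed object $c_0$. As long as everyone passes, it follows the \textit{main line} below, on which all offers are made out of the current $V$.

\begin{description}
\item[\textit{Opening.}] Offer $C$ to agent 1.
\item[\textit{Phase $j$, for $j=2,\ldots,n-1$.}] Let $d=|V\setminus C|$ and $t=\lceil d/2\rceil-1$. Fix distinct objects $b_1,c_1,\ldots,b_t,c_t,x_j$ in $V\setminus C$, and set $B=\emptyset$.
\begin{enumerate}[(i)]
\item For $s=1,\ldots,t$: add $b_s$ to $B$ and offer $B$ to agent $j$; then add $c_s$ to $C$ and offer $C$ to agent 1.
\item Offer $V\setminus\{x_j\}$ to agent $j$. If she passes, \textit{reserve} $x_j$ for her and delete it from $V$.
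\item Offer $C$ to agent 1.
\end{enumerate}
\item[\textit{Closing.}] Agents $n,2,3,\ldots,n-1,1$ pick, in this order. Reserved objects are still unassigned and may be picked.
\end{description}

As soon as an offer on the main line is accepted, each reserved object is assigned to the agent for whom it is reserved, and the mechanism ends as follows.
\begin{enumerate}[(E1)]
\item Suppose the offer was in part (i) of Phase $j$, and let $h$ be the other agent in $\{1,j\}$. Offer $h$ her current set ($C$ if $h=1$, and $B$ if $h=j$) out of the unassigned objects. Then agent $n$ picks. Then $h$ picks, if she has passed.
\item If the offer was in part (ii), agent 1 picks and then agent $n$ picks.
\item If the offer was the opening or was in part (iii), agent $n$ picks.
\end{enumerate}
In all three cases, the remaining agents then pick in increasing order.

We call the rule implemented by this mechanism the \textbf{\textit{halving rule}}, because each phase reduces $|V\setminus C|$ from $d$ to $\lfloor d/2\rfloor$. At the closing, $|V\setminus C|=\lfloor(m-1)/2^{n-2}\rfloor\geq1$. Agent 1 receives one offer for each object that enters $C$ or is reserved. With her final pick, she is therefore called $\lfloor\beta\rfloor$ times on the main line. We show that no OSP implementation of the halving rule can save any of these calls, which leads to the following theorem.

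\begin{theorem}\label{thm:lower}
Let $n\geq2$ and $m\geq4$. On each of the domains $\Lr$ and $\Lu$, there is a Pareto efficient and OSP-implementable rule $f$ with $\kappa(f)\geq\min\{m,\lfloor\beta\rfloor\}$.
\end{theorem}

Appendix \ref{app:lower} contains the proof.

\subsection{An upper bound on the restricted domain $\Lr$}

The next theorem shows that, without outside options, the lower bound cannot be raised by more than one call.

\begin{theorem}\label{thm:upper}
Let $n\geq2$ and $m\geq4$. On the domain $\Lr$, every Pareto efficient and OSP-implementable rule $f$ satisfies $\kappa(f)\leq\min\{m,\lceil\beta\rceil\}$.
\end{theorem}

Appendix \ref{app:upper} contains the proof. We order the calls so that an agent negotiates with one partner at a time. While two agents alternate, each offer must contain an object that neither has been offered before. Hence a single partner can make the agent pass only about half as many times as there are objects still in doubt for her. Long negotiations also need a third agent in the background, so at most $n-2$ partners contribute.

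Theorems \ref{thm:lower} and \ref{thm:upper} give the following.

\begin{corollary}
Let $n\geq2$ and $m\geq4$, and let $M$ be the largest call number of a Pareto efficient and OSP-implementable rule on $\Lr$.
\begin{enumerate}[(a)]
\item If $2^{n-2}$ divides $m$, then $M=\min\{m,\beta\}$.
\item If $m\leq 2\cdot2^{n-2}$, then $M=m$. If $m\geq3\cdot2^{n-2}$, then $M<m$.
\end{enumerate}
\end{corollary}

We do not claim the upper bound on the unrestricted domain. There an agent can pass on the outside option alone, and our counting argument does not cover such passes.

\section{Call numbers of non-bossy rules}\label{sec:nonbossy}

Theorem \ref{thm:lower} shows that non-bossiness cannot be dropped from Theorem \ref{thm:two}(b). The following rule shows that Pareto efficiency cannot be dropped either.

\begin{example}\label{ex:nonbossy}
Let $n\geq3$ and $A=\{1,\ldots,m\}$ with $m\geq6$. For $h=1,2,3$, let $A_h$ be the set of objects congruent to $h$ modulo 3, and call $\tau(P_h,A_h)$ the \textit{request} of agent $h$. Each of these three agents receives her request, with one exception. If the three requests are consecutive integers, the agent $h$ with the middle request receives her second-best object in $A_h$. Any other agents receive $a_0$.
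\hfill$\Diamond$
\end{example}

\begin{proposition}\label{prop:nonbossy}
On the domain $\Lr$, the rule in Example \ref{ex:nonbossy} is non-bossy and OSP-implementable, and its call number is at least $\lfloor m/6\rfloor$.
\end{proposition}

Appendix \ref{app:nonbossy} contains the proof.

\begin{appendices}

\section{Some additional notations and two lemmas}\label{app:tools}

Let $f$ be an OSP-implementable rule on $\Lr$. The \textit{menu} of agent $i$ at $P_{-i}$ is the set $O_i(P_{-i})$ of objects that she can obtain by some report. By strategy-proofness, $f_i(P_N)=\tau(P_i,O_i(P_{-i}))$.

A \textit{subdomain} is a non-empty product $\R=\prod_i\R_i\subseteq\Lr$. By the menus of $i$ in $\R$ we mean the sets $O_i(P_{-i})$ with $P_{-i}\in\R_{-i}$. Her \textit{sure}, \textit{possible}, and \textit{doubtful} objects are
\[
S_i(\R)=\bigcap_{P_{-i}\in\R_{-i}}O_i(P_{-i}),\qquad
Q_i(\R)=\bigcup_{P_{-i}\in\R_{-i}}O_i(P_{-i}),\qquad
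D_i(\R)=Q_i(\R)\setminus S_i(\R).
\]
These sets do not depend on $\R_i$. A subset of $\R_i$ is \textit{inseparable in $\R$} if it is a singleton, or if it equals
\[
\{P_i\in\mathbb{L}(A)\mid\tau(P_i,Z)\in Y\}\quad\text{for some }Y\subseteq D_i(\R)\text{ and }Q_i(\R)\subseteq Z\subseteq A .
\]
The first lemma is a form of the fact that an OSP mechanism has at most one passing action at each node \citep{bg,pt23}.

\begin{lemma}\label{lem:insep}
Suppose all profiles of $\R$ pass through a node $v$ of an OSP mechanism implementing $f$. Then no two preferences in a set that is inseparable in $\R$ diverge at $v$.
\end{lemma}

\begin{proof}
Consider the set given by $Y$ and $Z$ for agent $i$. Call two of its preferences \textit{linked} if one of them strictly prefers some outcome of the other in $\R$ to some outcome of its own in $\R$. By OSP, linked preferences do not diverge at $v$.

Two preferences with the same best object $y\in Y$ in $Z$ are linked, because $y$ is in one menu and is missing from another. Now let $y,z\in Y$ be distinct. If some menu contains $y$ but not $z$, then $z\,y\ldots$ obtains $y$ from it, while $y\,z\ldots$ sometimes misses $y$. The case of a menu containing $z$ but not $y$ is symmetric. Otherwise some menu contains neither. From that menu $y\,z\ldots$ obtains something worse than $z$, while $z\,y\ldots$ sometimes obtains $z$. In every case $y\,z\ldots$ and $z\,y\ldots$ are linked. Hence the whole set lies on one edge.
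\end{proof}

\begin{lemma}\label{lem:chain}
Let $\R^1\supseteq\cdots\supseteq\R^K$ be subdomains such that
\begin{enumerate}[(a),nosep]
\item $f$ is not constant on $\R^K$,
\item $\R^q_h$ is inseparable in $\R^q$ for all $q\leq K$ and all $h\neq1$, and
\item $\R^{q+1}_1$ is inseparable in $\R^q$ for all $q<K$.
\end{enumerate}
Then $\kappa(f)\geq K$.
\end{lemma}

\begin{proof}
Take any OSP mechanism implementing $f$, and let $v^q$ be the last node through which all profiles of $\R^q$ pass. By (a), $v^q$ is not a leaf. So two preferences in some $\R^q_h$ diverge at $v^q$. By (b) and Lemma \ref{lem:insep}, $h=1$. By (c) and Lemma \ref{lem:insep}, for $q<K$ all profiles of $\R^{q+1}$ follow the same edge out of $v^q$. Hence $v^1,\ldots,v^K$ are distinct nodes of agent 1 on one path.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

By (K1) and (K2), $f$ is an FPTTC rule or a hierarchical exchange rule, and it satisfies dual ownership.

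We first check that there are at most two owners in any market reached by removing cycles one at a time. On $\Lu$, this is immediate from the second part of (K1). On $\Lr$, let $\gamma_1,\ldots,\gamma_p$ be the removed cycles, in order. Let all agents rank the objects of $\gamma_1$ first, those of $\gamma_2$ next, and so on, with each member of a cycle ranking her assignment first among the objects of that cycle. At this profile $\gamma_s$ is the only cycle at Step $s$, for $s=1,\ldots,p$. So the market in question arises at Step $p+1$, and dual ownership applies.

Call an agent \textit{waiting} if she has passed and is unassigned. We keep the property that at most one agent is waiting, and that she is an owner. While agents and objects remain, proceed as follows.\medskip

\noindent\textbf{\textsc{Case} 1}: There is one owner. She picks.\medskip

\noindent\textbf{\textsc{Case} 2}: There are two owners. Name them $i$ and $j$ so that $j$ is not waiting. Offer $j$ the objects she owns out of the unassigned objects. If she passes, $i$ picks. If $i$ takes an object of $j$, then $j$ picks. Otherwise $j$ becomes waiting.\medskip

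Each round removes one cycle, so the mechanism implements $f$. An agent becomes waiting only when the other owner leaves, and her objects remain hers until she picks. Hence the stated property is preserved. An agent who passes either obtains her favorite unassigned object in the same round, or later picks from a set containing everything she was offered. By Remark \ref{rem:honored}, the mechanism is OSP. Each agent receives at most one offer and picks at most once.
\hfill\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

If $n=2$, then $\beta=2$. By (K1) and (K3), any FPTTC rule in which both agents initially own an object has the required properties. So let $n\geq3$.

We may assume $2^{n-2}\leq m-1$. Otherwise, let $n'$ be the largest integer with $2^{n'-2}\leq m-1$. Then $n'\geq3$ and $\lfloor\beta(n',m)\rfloor=m$. Use the rule for $n'$ agents and let the other agents pick afterwards. This preserves Pareto efficiency and OSP-implementability. Fixing the preferences of the added agents shows that it does not lower the call number.

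Note that now $n\leq m$. Let $f$ be the halving rule. We write $V_j=A\setminus\{x_2,\ldots,x_{j-1}\}$ for the value of $V$ at the start of Phase $j$, and $V_n$ for its final value.

\begin{claim}\label{claim:valid}
On both domains, the mechanism of Section \ref{sec:construction} is OSP and $f$ is Pareto efficient.
\end{claim}

\begin{proof}
Consider the closing. We show by induction that, when agent $j\in\{2,\ldots,n-1\}$ picks, the objects already taken are $x_2,\ldots,x_{j-1}$ and at most one other. This is clear for $j=2$. Agent $j$'s favorite in $V_j\cup\{a_0\}$ is $x_j$. She takes it if it is available. If it is not, it is the one other object, and she picks from all of $V_j\setminus\{x_j\}$ and $a_0$. This proves the induction step. It also shows that agent 1 picks from $V_n$ less at most one object, and $a_0$.

We check that all offers are honored. An agent who passes in (E1) picks after one other agent. So she obtains her favorite, or else everything she was offered is still available.

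An agent $j\neq1$ who passes on the main line ends in one of four ways. She accepts a later offer on the main line, she is offered $B$ in (E1), she receives $x_j$, or she picks from $V_j\setminus\{x_j\}$ and $a_0$. The first two are possible only after a pass in part (i). In each case her offer is honored.

Suppose agent 1 passes on the main line. Since $C$ only grows and $V$ only shrinks, it suffices to consider her last offer there. She may accept it, or be offered $C$ in (E1). Otherwise she picks, in (E2) or at the closing, from the current $V$ less at most one object, and $a_0$. Her favorite in $V\cup\{a_0\}$ lies in $V\setminus C$, so either it or all of $C$ is available. Thus the mechanism is OSP by Remark \ref{rem:honored}.

For Pareto efficiency, list the agents in the order in which they are assigned. If an offer on the main line is accepted, move the agents with reserved objects to the front, in increasing order. Each agent then receives her favorite among $a_0$ and the objects not given to her predecessors. Such an allocation is Pareto efficient.
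\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{thm:lower}}]
An OSP mechanism on $\Lu$ restricts to an OSP mechanism on $\Lr$ with no more calls. So it suffices to work on $\Lr$. Put $K=\lfloor\beta\rfloor$. Agent 1 receives $K-1$ offers on the main line. Define the following subdomains.
\begin{itemize}
\item For $q\leq K-2$, $\R^q$ is the set of profiles that reach her $q$-th offer on the main line.
\item $\R^{K-1}$ is the set of profiles that reach her last offer on the main line and at which agent $n$ ranks $x_2$ first.
\item $\R^K$ is obtained from $\R^{K-1}$ by keeping the preferences of agent 1 that pass at this offer and fixing one preference for each other agent. For agent 2 we fix $x_2\,y^*\ldots$, where $y^*$ is an object that lies in $V\setminus C$ at the closing.
\end{itemize}
We verify the conditions of Lemma \ref{lem:chain}. On $\R^K$, agent $n$ takes $x_2$ and agent 2 takes $y^*$. Since $m\geq4$, Phase 2 has $t\geq1$, so the final $C$ contains an object $c\neq c_0$. The preferences $y^*c_0\ldots$ and $y^*c\ldots$ give agent 1 different objects. This proves (a), and (b) is trivial for $q=K$.

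Now fix $q\leq K-1$, and let $V$, $C$, and $B$ have their values at agent 1's $q$-th offer. If that offer lies in part (i) of Phase $j$, call $j$ the \textit{partner}. Each set that must be shown inseparable in $\R^q$ has the form $\{P_h\mid\tau(P_h,Z_h)\in Y_h\}$, as follows.

\begin{center}
\begin{tabular}{l|cc}
\hline
Set & $Z_h$ & $Y_h$\\ \hline\hline
$\R^{q+1}_1$ & $V$ & $V\setminus C$\\
$\R^q_h$, where $x_h$ is already reserved & $V_h$ & $\{x_h\}$\\
$\R^q_h$, where $h$ is the partner & $V$ & $V\setminus B$\\
$\R^q_h$, where $1<h<n$ and $h$ has not been called & $V$ & $V$\\
$\R^q_n$, where $q\leq K-2$ & $A$ & $A$\\
$\R^q_n$, where $q=K-1$ & $A$ & $\{x_2\}$\\ \hline
\end{tabular}
\end{center}

In each row $Q_h(\R^q)\subseteq Z_h$. Indeed, against $\R^q_{-h}$, any report of $h$ either accepts an earlier offer, which is a subset of $Z_h$, or reaches agent 1's $q$-th offer. In the latter case it obtains an object of $Z_h$, by the description of the endings and by the first paragraph of the proof of Claim \ref{claim:valid}. It remains to show $Y_h\subseteq D_h(\R^q)$. Fix $y\in Y_h$ and let $h$ rank $y$ first. We need a profile in $\R^q$ at which she obtains $y$ and one at which she does not.

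Observe that everyone passes on the main line if agent 1 ranks $y^*$ first and each $j\in\{2,\ldots,n-1\}$ ranks $x_j$ first. Below, agents other than $n$ whose preferences are not specified have these preferences. Observe also that some preference in $\R^q_1$ accepts the $q$-th offer. It ranks the newest element of $C$ first or, in part (iii) of Phase $j$, it is $x_j\,c_0\ldots$.\medskip

\noindent\textbf{\textsc{Case} 1}: Suppose $q\leq K-2$.

Agent $n$ obtains $y$ if everyone passes. Let $h\neq n$. Each agent $g\neq h$ has a preference in $\R^q_g$ that ranks $y$ last among the objects. Indeed, an agent $g$ with a reserved object may rank $x_g\neq y$ first, and every other agent has at least two admissible first choices. At such a profile $h$ obtains $y$, by Pareto efficiency and $n\leq m$.

We now show that $h$ can miss $y$.
\begin{enumerate}[(i)]
\item Let $h=1$. Suppose $y$ later enters $C$, as the object $c_s$ of Phase $j$. Let $j$ rank $b_s$ first and let $n$ rank $y$ first. Then $j$ accepts $b_s$ and $n$ takes $y$ in (E1). If $y$ is later reserved, agent 1 passes until then and never obtains it. If $y$ stays in $V\setminus C$, everyone passes and $n$ can take $y$ at the closing.
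\item Let $x_h$ be reserved. If everyone passes, $n$ can take $x_h$ at the closing.
\item Let $h$ be the partner, or let $1<h<n$ with $h$ not yet called. Let agent 1 accept her $q$-th offer and let $n$ rank $y$ first. If $h$ is the partner, then $y\notin B$, so she does not obtain $y$ from the offer in (E1). In both cases $y$ is gone before $h$ can pick.
\item Let $h=n$, and let $j$ be the agent who receives the next offer on the main line. If $y$ is already reserved, let agent 1 accept her $q$-th offer. If $j$ is the partner and $y\in B$, let $c_s$ be the newest element of $C$, let agent 1 rank $c_s$ first, and let $j$ report $c_s\,y\ldots$. Then $j$ takes $y$ in (E1). If $y=x_j$, let agent 1 report $x_j\,c_0\ldots$. She accepts in part (iii) of Phase $j$, and $j$ receives $y$. For any other $y$, let $j$ rank $y$ first. She then accepts $y$ during Phase $j$.
\end{enumerate}

\noindent\textbf{\textsc{Case} 2}: Suppose $q=K-1$.

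All of $x_2,\ldots,x_{n-1}$ are reserved. If agent 1 accepts, each $h\in\{2,\ldots,n-1\}$ obtains $x_h$, and agent $n$ misses $x_2$. If agent 1 passes, agent $n$ obtains $x_2$ and agent 2 misses it. Agent 2 then takes her second choice, which may be any object other than $x_2$. Hence each $h\in\{3,\ldots,n-1\}$ can miss $x_h$, and agent 1 can miss any $y\in V\setminus C$. If agent 2 takes $c_0$, agent 1 obtains $y$.\medskip

Thus (b) and (c) hold, and Lemma \ref{lem:chain} gives $\kappa(f)\geq K$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Greedy mechanisms}

Let $f$ be any OSP-implementable rule on $\Lr$. We build a mechanism from the root down. A \textit{state} consists of the current subdomain $\R$ and the answers that led to it. We write $S_i,Q_i,D_i$ for $S_i(\R),Q_i(\R),D_i(\R)$. Initially $\R=\Lr$ and all agents are \textit{present}.

A preference $P_i$ is \textit{settled with $z$} if $f_i(P_i,P_{-i})=z$ for all $P_{-i}\in\R_{-i}$. It is unsettled exactly when $\tau(P_i,Q_i)\in D_i$. Otherwise it is settled with $\tau(P_i,Q_i)$, which lies in $S_i$ unless $Q_i=\emptyset$. A settled preference stays settled as $\R$ shrinks.

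A present agent $i$ is \textit{ready} if $\R_i$ contains a settled preference. Only ready agents are called. When $i$ is called, each settled preference in $\R_i$ gets its own edge, along which $i$ \textit{leaves} with her now determined assignment. The unsettled preferences, if any, share one edge. Along that edge $i$ \textit{passes}, and we say that the settled preferences are \textit{dropped}. From now on, a state is any state reachable by such calls.

An agent who has not been called is \textit{new}, and for her we put $C_i=\emptyset$ and $E_i=A$. For a present agent who has passed, $C_i$ and $E_i$ are the values of $S_i$ and $D_i$ at her latest pass. Both are then non-empty. The following facts hold for every present agent.
\begin{enumerate}[(F1)]
\item $\R_i=\{P_i\mid\tau(P_i,C_i\cup E_i)\in E_i\}$ and $C_i\subseteq S_i\subseteq Q_i\subseteq C_i\cup E_i$. In particular, $D_i\subseteq E_i$, and $\R_i$ contains every preference whose first choice is in $E_i$.
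\item An agent who has passed is not ready if and only if $D_i=E_i$, and in that case $S_i=C_i$. In particular, she is not ready immediately after a pass.
\end{enumerate}
Fact (F1) holds because $S_i$ only grows, $Q_i$ only shrinks, and settled preferences stay settled. For (F2), if $D_i=E_i$, then $S_i=C_i$ and all of $\R_i$ is unsettled by (F1). If $y\in E_i\setminus D_i$ and $c\in C_i$, then $y\,c\ldots$ belongs to $\R_i$ and is settled.

\begin{lemma}\label{lem:progress}
In every state with a present agent, someone is ready. Every way of choosing ready agents until all have left gives an OSP mechanism that implements $f$ and calls each agent at most $m$ times.
\end{lemma}

\begin{proof}
Suppose someone is present and nobody is ready. Then $f$ is not constant on $\R$. Each $\R_i$ is a singleton or is the set of all unsettled preferences of $i$, so it is inseparable in $\R$. In an OSP mechanism implementing $f$, consider the last node through which all of $\R$ passes. Two preferences in some $\R_i$ diverge there, contrary to Lemma \ref{lem:insep}.

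After an agent's first pass $|E_i|\leq m-1$. By (F2), $|E_i|$ falls at each later pass, and it stays positive. So she passes at most $m-1$ times before she leaves. When all have left, $\R$ is a single profile, and we attach its allocation under $f$ to the leaf.

At any call, a settled preference obtains the best possible outcome. An unsettled preference obtains at least its best object in $S_i$, and every other edge gives an object of $S_i$. So the mechanism is OSP.
\end{proof}

If $n>m$, then $\lceil\beta\rceil\geq m$ and Lemma \ref{lem:progress} proves the theorem. For the rest of this appendix, $n\leq m$ and $f$ is Pareto efficient. Every agent then receives an object at every profile.

\subsection{Consequences of Pareto efficiency}

Let $W$ be the set of objects not assigned to agents who have left. Two present agents \textit{lock} two distinct objects if each agent has one of the objects in her set $E$ and the other in her set $S$.

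\begin{lemma}\label{lem:basic}
The following hold in every state, for every present agent $i$.
\begin{enumerate}[(a)]
\item $D_i\subseteq W$. If $y\in W$ and no other present agent $j$ has $E_j=\{y\}$, then $y\in Q_i$.
\item Let $P_{-i}\in\R_{-i}$ and $z\in S_i$. If some agent $h\neq i$ receives $z$ at $(P_i,P_{-i})$ for all $P_i\in\R_i$, then $O_i(P_{-i})=Q_i\supseteq E_i$. In particular, $S_i\not\subseteq W$ implies $D_i=\emptyset$.
\item If another agent passes and all her dropped preferences are settled with objects of $S_i$, then $S_i$ does not change.
\item Suppose $i$ and $j$ lock $y$ and $z$. Then $y,z\in W$. For every other present agent $h$, no preference in $\R_h$ is settled with $y$ or $z$, and so $y,z\notin E_h\cap S_h$. If $y\in E_i\cap S_j$ and $z\in E_j\cap S_i$, then $y\in Q_i$ and $z\in Q_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y\in D_i$, a preference in $\R_i$ ranks $y$ first and sometimes obtains it, so $y\in W$. For the second statement, we may assume $y\notin C_i$. By (F1), there is a profile in $\R$ at which $i$ ranks $y$ first and every other present agent ranks it last among the objects. Pareto efficiency gives $y$ to $i$.

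(b) For $y\in E_i\setminus\{z\}$, the preference $y\,z\ldots$ lies in $\R_i$ and obtains $y$ or $z$. It does not obtain $z$. So the menu contains $C_i\cup E_i\supseteq Q_i$. The last statement follows by taking for $h$ an agent who has left.

(c) By (b), every menu of $i$ at a dropped preference equals $Q_i$. Removing such menus does not change the intersection.

(d) Let each of $i$ and $j$ rank the object in her set $E$ first and the other object second. These preferences are admissible by (F1). The two agents then receive $y$ and $z$ between them, whatever the others report in $\R$. If their first choices differ, Pareto efficiency gives each her first choice. All the statements follow.
\end{proof}

\begin{lemma}\label{lem:trade}
Let $j$ and $k$ be distinct present agents such that $j$ has passed and $E_j\subseteq S_k$. Then $C_j\cap E_k\subseteq S_k$.
\end{lemma}

\begin{proof}
Suppose $y\in C_j\cap E_k$ and $y\notin S_k$. Choose $P_N\in\R$ such that $k$ ranks $y$ first and $y\notin O_k(P_{-k})$. By Pareto efficiency, some agent $h\neq k$ receives $y$ at $P_N$.

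Continue calling ready agents, with answers given by $P_N$, up to the first departure of $j$, $k$, or $h$. Until then $y\in C_j$, $E_j\subseteq S_k$, and $y\notin S_k$. As long as $y\in E_k$, agents $j$ and $k$ lock $y$ and $x$ for each $x\in E_j$. By Lemma \ref{lem:basic}(d), $h$ is then present, $E_j\subseteq Q_j$, and $y\in Q_k$. Thus $y\in D_k$. If $k$ is called, she passes and keeps $y$ in $E_k$.

So $k$ is not the first to leave. Nor is $h$, if $h\neq j$, because $y$ is locked. Hence $j$ leaves first. Since $Q_j=C_j\cup E_j$, she leaves with an object of $E_j\subseteq S_k$. Lemma \ref{lem:basic}(b) now gives $y\in O_k(P_{-k})$, a contradiction.
\end{proof}

\subsection{Regular states}

A present agent who has passed is a \textit{lurker} if $|E_i|=1$, and is \textit{active} if $|E_i|\geq2$. New and active agents are called \textit{free}. By (F2), a ready lurker has $D_i=\emptyset$, so she leaves when called.

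A state is \textit{regular} if no lurker is ready and the lurkers can be listed as $\ell_1,\ldots,\ell_p$, with $p\geq0$, so that for distinct objects $x_1,\ldots,x_p\in W$,
\[
E_{\ell_s}=\{x_s\}\quad\text{and}\quad C_{\ell_s}=W\setminus\{x_1,\ldots,x_s\}\qquad(s=1,\ldots,p).
\]
In a regular state, put $X=\{x_1,\ldots,x_p\}$ and $V=W\setminus X$. Since $n\leq m$, the set $V$ is non-empty whenever some agent is free. By Lemma \ref{lem:basic}(a), every present agent $i$ satisfies
\begin{equation}\label{eq:V}
V\subseteq Q_i\subseteq C_i\cup E_i .
\end{equation}
The next two lemmas are counterparts, for greedy mechanisms, of the structure found by \citet{bg}.

\begin{lemma}\label{lem:regular}
In a regular state, let $k$ be a free agent with $D_k\neq\emptyset$.
\begin{enumerate}[(a),nosep]
\item $S_k\subsetneq V$.
\item If $k$ is ready and passes, the new state is regular.
\item If she is active after this pass, then no present agent's set $Q_i$ has changed.
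\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:basic}(b), $S_k\subseteq W$. If the statement fails, then $S_k=V$ or $S_k$ contains some $x_s$. In the second case, Lemma \ref{lem:trade} with $j=\ell_s$ and \eqref{eq:V} give $V\subseteq S_k$. So in both cases $V\subseteq S_k$ and $D_k\subseteq X$. Fix $x_u\in D_k$. We have $x_1\notin S_k$, since otherwise Lemma \ref{lem:trade} would give $D_k\subseteq C_{\ell_1}\cap E_k\subseteq S_k$. Thus $S_k\subseteq C_{\ell_1}$.

Let $k$ pass if she is ready. Now she is not ready, and $x_1\notin S_{\ell_1}$ still holds by Lemma \ref{lem:basic}(c). For any $z\in V$, let $k$ report $x_u\,z\ldots$ and let each $\ell_s$ report $x_s\,z\ldots$. These $p+1$ agents then receive all of $X\cup\{z\}$. So no other present agent is ready. By Lemma \ref{lem:progress}, some $\ell_s$ is ready, which means that $x_s\in S_{\ell_s}$ or $x_s\notin Q_{\ell_s}$.

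Suppose $x_s\in S_{\ell_s}$. Then $s\neq1$, and $\ell_s$ receives $x_s\in C_{\ell_1}$ throughout $\R$. Lemma \ref{lem:basic}(b) gives $x_1\in S_{\ell_1}$, a contradiction.

Suppose $x_s\notin Q_{\ell_s}$, and fix $P_{-k}\in\R_{-k}$. For every $P_k\in\R_k$, agent $\ell_s$ receives her favorite in $C_{\ell_s}=V\cup\{x_{s+1},\ldots,x_p\}$. If this is some $x_{s'}$, then $\ell_{s'}$ never receives $x_{s'}$, so she receives her favorite in $C_{\ell_{s'}}$ for every $P_k\in\R_k$. The indices increase along this chain. So some lurker receives a fixed object of $V\subseteq S_k$ for every $P_k\in\R_k$. By Lemma \ref{lem:basic}(b), $O_k(P_{-k})=Q_k$. As $P_{-k}$ was arbitrary, $D_k=\emptyset$, a contradiction.

(b) If $D_k=\{y\}$, then (a) and \eqref{eq:V} give $y\in V$ and $S_k=V\setminus\{y\}$. So $k$ can be added at the end of the list of lurkers, and she is not ready. Now consider an old lurker $\ell_s$, whatever the size of $D_k$. Since $S_k\subseteq V\subseteq C_{\ell_s}$, her sure set is unchanged by Lemma \ref{lem:basic}(c). By Lemma \ref{lem:basic}(a), $x_s$ is still possible for her. So she is not ready.

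(c) The statement is clear for $k$, and for lurkers it follows from (b). Let $i$ be another free agent. The objects of $S_i$ remain possible for her, and so do those of $V$ by \eqref{eq:V}. Let $x_s\in D_i$. Each dropped preference of $k$ is settled with an object of $V$. By Lemma \ref{lem:basic}(b), $\ell_s$ receives $x_s$ at every profile of the old subdomain containing such a preference, even if $i$ ranks $x_s$ first. So no menu of $i$ at a dropped preference contains $x_s$, and $x_s$ remains possible for $i$.
\end{proof}

\begin{lemma}\label{lem:twoactive}
In a regular state with exactly two active agents, at least one of them is ready.
\end{lemma}

\begin{proof}
Suppose neither of the active agents $i$ and $j$ is ready. By (F2) and Lemma \ref{lem:regular}(a), $C_i=S_i$ and $C_j=S_j$ are non-empty proper subsets of $V$. Also $E_i=D_i$ and $E_j=D_j$ lie in $W$. By Lemma \ref{lem:progress}, some new agent $k$ is ready, so $S_k\neq\emptyset$. Put $F=V\setminus(C_i\cup C_j)$. By \eqref{eq:V}, we have the following locks.
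\begin{enumerate}[(L1),nosep]
\item Agents $i$ and $j$ lock any $y\in C_i\setminus C_j$ and $z\in C_j\setminus C_i$.
\item Agents $i$ and $j$ lock any $y\in F$ and $z\in C_i\cap C_j$.
\item If $x_s\in E_i$, then $i$ and $\ell_s$ lock $x_s$ and any $z\in C_i$. The same holds for $j$.
\end{enumerate}
Since $E_k=A$, no object locked in this way lies in $S_k$. If neither of $C_i,C_j$ contains the other, (L1) locks some objects of $V$. Otherwise (L2) does. So $D_k\neq\emptyset$, and $S_k\subseteq V$ by Lemma \ref{lem:regular}(a).\medskip

\noindent\textbf{\textsc{Case} 1}: One set contains the other, say $C_j\subseteq C_i$.

Here $F=V\setminus C_i$. By (L2), $S_k\subseteq C_i$. By (L3), $E_i\cap X=\emptyset$. So $F=E_i$ has at least two elements. Let $k$ pass. Since $F\subseteq D_k$, she becomes active. By Lemmas \ref{lem:basic}(c) and \ref{lem:regular}, the new state has the following property.
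\begin{quote}
The state is regular, with the original lurkers. Agent $i$ is not ready. There are at least two other active agents, and each such agent $g$ has $C_g\subseteq C_i$.
\end{quote}
In a state with this property, some free agent $h\neq i$ is ready. Choose an active $g\notin\{i,h\}$. Agents $i$ and $g$ lock each object of $F$ with an object of $C_g$. Since $F\subseteq E_h$, Lemma \ref{lem:basic}(d) and \eqref{eq:V} give $F\subseteq D_h$. Hence $S_h\subseteq V\setminus F=C_i$ by Lemma \ref{lem:regular}(a). So $h$ can pass, she is active afterwards, and the property holds again. This produces infinitely many passes, contrary to Lemma \ref{lem:progress}.\medskip

\noindent\textbf{\textsc{Case} 2}: Neither set contains the other, and $F=\emptyset$.

By (L1), $S_k\subseteq C_i\cap C_j$. By (L3), $E_j\cap X=\emptyset$, so $E_j=V\setminus C_j\subseteq C_i=S_i$. Lemma \ref{lem:trade} gives $C_j\cap E_i\subseteq C_i$. This is impossible, since $C_j\cap E_i$ contains the non-empty set $C_j\setminus C_i$.\medskip

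\noindent\textbf{\textsc{Case} 3}: Neither set contains the other, and $F\neq\emptyset$.

If $C_i\cap C_j\neq\emptyset$, then (L1) and (L2) lock all of $V$, contrary to $S_k\neq\emptyset$. So $C_i\cap C_j=\emptyset$, and $S_k\subseteq F$ by (L1). Let $k$ pass. Since $C_i\cup C_j\subseteq D_k$, she becomes active. The new state has the following property.
\begin{quote}
The state is regular, with the original lurkers. There are at least three active agents, and their sets $C_g$ are pairwise disjoint subsets of $V$.
\end{quote}
In a state with this property, some free agent $h$ is ready. Let $U$ be the union of the sets $C_g$ over the active agents $g\neq h$. There are at least two such agents, so $|U|\geq2$, and each object of $U$ is locked by two of them as in (L1). Since $U\subseteq E_h$, we get $U\subseteq D_h$, and hence $S_h\subseteq V\setminus U$. So $h$ can pass, she is active afterwards, and the property holds again. This contradicts Lemma \ref{lem:progress}.
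\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:upper}}

We use the following order of calls: \textit{call a ready lurker if there is one, otherwise a ready active agent if there is one, and otherwise a ready new agent.} By Lemma \ref{lem:progress}, this gives an OSP mechanism that implements $f$ with at most $m$ calls per agent. It remains to prove the bound $\lceil\beta\rceil$.

\begin{claim}\label{claim:schedule}
Whenever a free agent is called, the state is regular. There are never more than two active agents. In a regular state with two active agents, one of them is called.
\end{claim}

\begin{proof}
The initial state is regular. In a regular state a free agent is called, and a pass preserves regularity by Lemma \ref{lem:regular}(b).

Suppose she leaves instead, and let $V$ and $X$ have their values before the call. Ready lurkers are now called and leave, until no lurker is ready. We show that no lurker is left at that point, so that the state is again regular. If one of the departing agents took an object of $V$, every remaining lurker is ready by Lemma \ref{lem:basic}(b). Otherwise they all took objects of $X$, so more objects of $X$ than lurkers have gone. Some remaining lurker has then lost her object, and she is ready by Lemma \ref{lem:basic}(a). Both alternatives are impossible if a lurker remains and none is ready.

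The other two statements follow from Lemma \ref{lem:twoactive} and the order of calls.
\end{proof}

\begin{claim}\label{claim:fresh}
Suppose agent $h$ passes, and afterwards both she and another agent $g$ are active. Then $C_h$ has gained an object of $V$ that was in neither $C_h$ nor $C_g$ before the pass.
\end{claim}

\begin{proof}
Consider the maximal run of consecutive passes of this kind that contains the given one. The number of active agents rises only when a new agent passes. So the run starts with a pass by a new agent, at a moment when the other agent is active and not ready. The two agents then alternate, by (F2) and Claim \ref{claim:schedule}. No set $Q_i$ changes during the run, by Lemma \ref{lem:regular}(c).

Therefore, just before the given pass, $g$ is not ready, and either $h$ is new or $Q_h=C_h\cup E_h$. In both cases the dropped preferences are settled with objects of $S_h\setminus C_h$, which is a subset of $V$. If $S_h\setminus C_h\subseteq C_g$, then $S_g$ is unchanged by Lemma \ref{lem:basic}(c). Neither active agent would then be ready after the pass, contrary to Lemma \ref{lem:twoactive}.
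\end{proof}

The \textit{weight} of a pass is the number of free agents other than the agent who passes. In a regular state, any pass by a free agent has weight at least 1. Otherwise nobody would be ready after it, by Lemma \ref{lem:regular}(b).

Fix a path and an agent $i$ who is called $K\geq3$ times on it. She passes $K-1$ times. Call her first $K-2$ passes \textit{early}. After an early pass she is active, because a lurker never passes again. The weights of her passes do not increase along the path.

Suppose two consecutive passes of $i$ have the same weight. Between them no free agent leaves or becomes a lurker, so the state stays regular. The call that follows the first pass is thus a pass by some $j\neq i$, who is active afterwards. By (F2) and Claim \ref{claim:schedule}, the next call goes to $i$. Hence, along passes of equal weight, $i$ alternates with one fixed active agent $j$.

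\begin{claim}\label{claim:weight}
Every early pass has weight at least 2.
\end{claim}

\begin{proof}
Suppose an early pass of $i$ has weight 1. Her next pass also has weight 1. In between, the only other free agent $j$ passes once and is active afterwards. Let $C_i$, $C_j$, and $V$ have their values just after $j$'s pass.

Let $y\in V\setminus(C_i\cup C_j)$. At a preference dropped by $j$, agent $j$ receives an object of $C_j$, and each lurker receives her own object $x_s$ by Lemma \ref{lem:basic}(b). Nobody else apart from $i$ is present. So by Pareto efficiency, $i$ receives $y$ if she ranks it first. Thus $y$ lies in all menus of $i$ at dropped preferences. It was not sure for $i$ before $j$'s pass, so it is not sure afterwards.

By Lemma \ref{lem:regular}, at $i$'s next pass we therefore have $S_i\subseteq C_i\cup C_j$ and $Q_i=C_i\cup E_i$. All the preferences she drops are settled with objects of $C_j$. By Claim \ref{claim:fresh}, she must become a lurker, say for $y\in V$, with sure set $V\setminus\{y\}$. By Lemma \ref{lem:basic}(c), we still have $S_j=C_j$.

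Now $j$ is the only free agent in a regular state, so she is ready. A pass by her would have weight 0, so $D_j=\emptyset$. By \eqref{eq:V}, $V\setminus\{y\}\subseteq Q_j=C_j\subsetneq V$. So every preference in $\R_j$ is settled with an object of $V\setminus\{y\}=S_i$. Lemma \ref{lem:basic}(b) gives $D_i=\emptyset$, which is impossible because $i$ has just passed.
\end{proof}

By Claim \ref{claim:weight}, the early passes of $i$ split into at most $n-2$ consecutive blocks of equal weight. Consider a block of $t+1$ passes that is preceded by $q$ passes of $i$, and put $u=m-q$. Let $E$ be the value of $E_i$ after the first pass of the block. Then $|E|\leq m-1-q=u-1$.

In the rest of the block, $i$ and her partner pass $t$ times each, and $V$ does not change. Claim \ref{claim:fresh} gives one object for each of these $2t$ passes. The objects are distinct, since each is outside both sets $C$ before its pass and inside one of them afterwards. They all lie in $E$, by \eqref{eq:V}. So $2t\leq u-1$, and therefore
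\[
u-(t+1)\geq\lfloor u/2\rfloor .
\]
Initially $u=m$. Applying this inequality to at most $n-2$ blocks, we obtain
\[
m-(K-2)\geq\Big\lfloor\frac{m}{2^{n-2}}\Big\rfloor ,
\]
that is, $K\leq\lceil\beta\rceil$. The same bound holds trivially if $K\leq2$.
\hfill\qed

\section{Proof of Proposition \ref{prop:nonbossy}}\label{app:nonbossy}

\textit{Non-bossiness.} An agent affects the others only through her request. Suppose her request changes and her assignment does not. Then she has the middle of three consecutive requests at exactly one of the two profiles. So the other two requests are $s-1$ and $s+1$ for some $s$, and both are granted at both profiles.\medskip

\noindent\textit{OSP-implementability.} For $s=1,2,\ldots$, ask the agent $h$ with $s\in A_h$ whether her request is $s$. At the first yes, she receives $s$. This is the smallest request, so the only possible consecutive triple is $s,s+1,s+2$. Next, the agent $g\in\{1,2,3\}$ with $g\equiv s+2\pmod 3$ names and receives her request. Finally, the third agent $k$ names and receives her favorite in $A_k$, with $s+1$ excluded if $g$ took $s+2$. This implements the rule.

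An agent who says yes or names an object obtains the best outcome she can reach from that node. An agent $h$ who says no to $s$ ends with her first or second choice in $A_h$, which is at least as good as $s$. So the mechanism is OSP.\medskip

\noindent\textit{The lower bound.} Let $K=\lfloor m/6\rfloor$. For $q=1,\ldots,K$, put $u_q=3q-2$ and $v_q=6K+1-3q$. Both lie in $A_1$, and $v_q-u_q\geq3$. Let $\R^q$ be the subdomain in which all three requests lie in $[u_q,v_q]$ and any other agents have fixed preferences. Clearly $Q_h(\R^q)\subseteq A_h$ for $h=1,2,3$.

Let $s\in A_h$ with $u_q<s<v_q$. It is missing from the menu of $h$ exactly when the other two requests are $s-1$ and $s+1$. This pair occurs in $\R^q$. Some other pair occurs as well. Indeed, agent 1 has at least two admissible requests, and if $h=1$, then $v_q-u_q\geq6$, so agent 2 has at least two. Hence $s\in D_h(\R^q)$.

All requests in $\R^q_2$, in $\R^q_3$, and, for $q<K$, in $\R^{q+1}_1$ lie strictly between $u_q$ and $v_q$. So these sets are inseparable in $\R^q$. The rule is not constant on $\R^K$, where agent 1 may receive $u_K$ or $v_K$. By Lemma \ref{lem:chain}, its call number is at least $K$.
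\hfill\qed

\end{appendices}

\end{document}
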